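\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[english]{babel}

\date{}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\centerline{{\bf Almost optimal transportation with a parameter:}}
\centerline{{\bf Lipschitz estimates up to logarithms on compact doubling spaces}}

\vskip .2in
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract.}
We study how regularly almost optimal transport plans and Monge mappings can depend on the marginals.
For the distance cost on a compact doubling space we select plans whose cost is at most $1+\varepsilon$
times the minimum and whose modulus of continuity in the Kantorovich metric is
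$O(\delta\ln^q(1/\delta))$, where $q$ depends only on the doubling constant.
If the first marginal is fixed and has no atoms, the same is true for Monge mappings in the metric of~$L^1$.
On a cube of dimension at least two a logarithm is unavoidable: every selection of plans optimal up to a constant factor
has modulus at least $c\delta\ln(1/\delta)$. Moreover, although the set of all plans is
$1$-Lipschitz in the marginals, none of its Lipschitz selections passes through the identity plan of Lebesgue measure.
For Monge mappings into such a cube, with a fixed non-atomic first marginal on a compact metric space,
a continuous cost and a fixed additive error, the best modulus is exactly of order $\delta\ln(1/\delta)$.
This logarithm appears already for a two-dimensional parameter.

\vskip .1in

\section{Introduction}

Let $\mu$ and $\nu$ be Borel probability measures on a compact metric space $(X,d)$, and let $\Pi(\mu,\nu)$
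be the set of transport plans, that is, of probability measures on $X\times X$ with projections $\mu$ and~$\nu$.
In its original form the Kantorovich problem asks for the minimum of
$$
I(\sigma)=\int d(x,y)\,\sigma(dx\,dy),\qquad \sigma\in\Pi(\mu,\nu).
$$
This minimum is the Kantorovich distance $d_K(\mu,\nu)$. In the Monge problem one admits only plans concentrated on
graphs of mappings. Both problems are also posed for other cost functions~$h$, see~\cite{V}.

Suppose that the marginals depend on a parameter. Bogachev and Popova \cite{BP} proved that the Hausdorff distance between
$\Pi(\mu,\nu)$ and $\Pi(\mu',\nu')$ does not exceed
\begin{equation}\label{delta}
\delta=d_K(\mu,\mu')+d_K(\nu,\nu').
\end{equation}
Combining this with Michael's theorem, they selected approximate optimal plans continuously in the parameter.
They also asked about approximate Monge solutions, and continuous selections of these were constructed by Popova~\cite{Po}.
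Thus, a Lipschitz estimate for sets leads to selections that are merely continuous.
For differential equations on spaces of measures, and for any error analysis, one needs to know how much of the Lipschitz
estimate a single plan can inherit. This is the question considered here.

Exact solutions inherit little. If $\mu$ is uniform on the two points $\pm(1,0)$ and $\nu_t$ is uniform on $\pm(t,1)$,
then the optimal plan jumps at $t=0$. For the distance cost the ray-monotone plan is discontinuous even among
absolutely continuous marginals~\cite{Gw}. For the quadratic cost and the uniform measure on a convex body, optimal mappings
are H\"older continuous in the second marginal~\cite{DM}, and according to \cite{OA} the best exponent
(from $W_2$ to $L^2$, in dimension at least two) is~$1/3$.
Regularized plans are more stable, see \cite{EN} and~\cite{GN}, but their error is additive and the constants depend on the
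regularization. An additive error says nothing about marginals that are close to each other. A relative error,
which we require in the main theorem, involves all scales at once.

Closest to our positive result are the constructions with random trees in \cite{KT}, \cite{Ch}, and~\cite{LA}.
They give plans with modulus of continuity $\delta\ln(1/\delta)$, but the cost of these plans can exceed the minimum by an
unbounded logarithmic factor. In the negative direction, the space of measures on the square has no bi-Lipschitz embedding into~$L^1$,
see \cite{NS} and, for the sharp distortion,~\cite{GO}. This is an obstruction for mappings when the parameter runs through
all measures. It does not apply to plans, which are compared in the Kantorovich metric and not in~$L^1$,
nor does it settle the case of finitely many parameters.

We prove the following.

1. For the distance cost on a compact doubling space one can select plans of cost at most $(1+\varepsilon)d_K(\mu,\nu)$
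with modulus of continuity $O(\delta\ln^q(1/\delta))$ in both marginals. For a fixed non-atomic $\mu$
the same holds for Monge mappings (see Theorem~\ref{t-main}).

2. On the cube $[0,1]^m$, $m\ge2$, every selection of plans of cost at most $\Lambda d_K(\mu,\nu)$ has modulus
at least $c(\Lambda)\delta\ln(1/\delta)$, even if $\mu$ is fixed and equals Lebesgue measure (see Theorem~\ref{t-low}).

3. On compact doubling spaces a selection of $\Pi(\mu,\nu)$ with modulus $O(\delta\ln(1/\delta))$ passes through every given plan
(see Corollary~\ref{c-haus}). For the identity plan of Lebesgue measure on $[0,1]^m$, $m\ge2$,
this is best possible up to a factor $\ln\ln(1/\delta)$ (see Theorem~\ref{t-low}).

4. For a fixed non-atomic $\mu$ on a compact metric space, continuous costs and a fixed additive error, approximate Monge mappings into a
compact doubling space can be selected with modulus $O(\delta\ln(1/\delta))$ (see Theorem~\ref{t-add}).
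This order is attained by a Lipschitz two-parameter family of measures on the square (see Example~\ref{ex}).

The upper estimates in 3 and 4 are short consequences of the tree construction. The new content lies in 1 and in the
lower estimates. The exponent $q$ in 1 depends on the doubling constant, and we do not determine its best value.

\section{Notation and terminology}

All measures are Borel, $\mathcal{P}(X)$ is the set of probability measures on~$X$, and $\|\mu\|$ is the total variation.
Products of metric spaces carry the sum of the metrics. By a pair $(\mu,\nu)$ we mean two nonnegative measures of equal mass.
The definitions of $\Pi(\mu,\nu)$ and $d_K(\mu,\nu)$ apply to all pairs, and by Kantorovich duality
$$
d_K(\mu,\nu)=\sup\biggl\{\int f\,d(\mu-\nu)\colon f \hbox{ is $1$-Lipschitz}\biggr\}.
$$
The identity plan of $\mu$ is its image under $x\mapsto(x,x)$. The modulus of continuity of a mapping at $\delta$ is the supremum of the
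distances between its values at points which are at most $\delta$ apart.

A metric space is doubling with constant $N$ if every ball is covered by $N$ balls of half the radius.
Compact subsets of finite-dimensional normed spaces and compact Riemannian manifolds are examples.
In the upper estimates doubling spaces are compact and are scaled to have diameter at most~$1$.
Unless otherwise stated, constants $C$, $A$, $q$ depend only on~$N$, and $C$ may change from line to line. Set
$$
\ell(\delta)=\ln(8/\delta).
$$
The function $\delta\ell(\delta)$ is increasing and concave on $[0,2]$.

We use the convention $0/0=0$. For a nonnegative vector $a$ let $\bar a=a/\|a\|_1$. The triangle inequality gives
\begin{equation}\label{norm}
\min(\|a\|_1,\|a'\|_1)\,\|\bar a-\bar a'\|_1\le 2\|a-a'\|_1 .
\end{equation}

Three known constructions will be needed. We include their short proofs.

The first one is a random partition of a doubling space, cf.~\cite{GKL}. Given $r\in(0,1]$, fix a maximal $r/4$-separated
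set $\{x_i\}$, take $\varrho$ uniformly distributed in $[r/4,r/2]$, and assign every point to the first $x_i$ whose distance from it is at
most~$\varrho$. We obtain a partition $\mathcal{Q}_r$ into cells of diameter at most $r$ with centers~$x_i$.
A set of diameter $sr$, $s\ge1$, meets at most $Cs^{\log_2N}$ cells. In addition, for some $A\ge1$
\begin{equation}\label{sep}
\mathbb{P}(\hbox{$x$ and $y$ lie in different cells of }\mathcal{Q}_r)\le A\,d(x,y)/r .
\end{equation}
Indeed, in this event $\varrho$ lies between $d(x,x_i)$ and $d(y,x_i)$ for one of the boundedly many centers
within distance $r/2$ of $x$ or~$y$.

The second one concerns the finite transportation problem with a fixed cost matrix having at most $M$ rows and at most $M$ columns.
For nonnegative vectors $u,v$ with equal sums let $\Gamma(u,v)$ be the lexicographically smallest optimal matrix with row sums $u$ and
column sums~$v$. Then
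\begin{equation}\label{matr}
\|\Gamma(u,v)-\Gamma(u',v')\|_1\le M(\|u-u'\|_1+\|v-v'\|_1).
\end{equation}
To see this, regard the difference $\Gamma'-\Gamma$ as a flow in the bipartite graph and decompose it, without cancellation,
into simple paths from its sources to its sinks and cycles. If a nonzero cycle $\zeta$ occurred, then $\Gamma+\zeta$ and $\Gamma'-\zeta$ would be
admissible for the respective problems. Hence both $\zeta$ and $-\zeta$ would be positive in the order that compares first costs and then entries,
which is impossible. The paths have fewer than $2M$ edges, and their total weight is $(\|u-u'\|_1+\|v-v'\|_1)/2$.

The third one is a simultaneous representation of all measures on a doubling space, which goes back to \cite{KT} and \cite{Ch},
see also~\cite{LA}. There are Borel mappings $\xi_\nu\colon[0,1]\to X$, $\nu\in\mathcal{P}(X)$, such that $\xi_\nu$ takes
Lebesgue measure to $\nu$ and
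\begin{equation}\label{repr}
\int_0^1 d(\xi_\nu,\xi_{\nu'})\,du\le C\delta\ell(\delta),\qquad \delta=d_K(\nu,\nu').
\end{equation}
Let $\mathcal{T}_j$ be the common refinement of independent partitions $\mathcal{Q}_{2^{-i}}$, $1\le i\le j$.
Attach independent standard exponential variables $e_P$ to all cells, and realize all these random objects on $[0,1]$.
Starting from $X$, pass from the current cell $Q\in\mathcal{T}_{j-1}$ to the cell $P\subset Q$ of $\mathcal{T}_j$ with the smallest
$e_P/\nu(P)$. This cell equals a given $P$ with probability $\nu(P)/\nu(Q)$. So the common point $\xi_\nu$ of the closures of the
chosen cells has distribution~$\nu$.

For two probability vectors $a,a'$ this rule chooses the index $i$ in both cases with probability at least
$\min(a_i,a_i')/\sum_k\max(a_k,a_k')$. Hence the two choices differ with probability at most $\|a-a'\|_1$.
By (\ref{norm}) and (\ref{sep}), the chains for $\nu$ and $\nu'$ part at step $j$ with probability at most
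$2\E\sum_{P\in\mathcal{T}_j}|\nu(P)-\nu'(P)|\le C2^j\delta$.
Thus, the integral in (\ref{repr}) is at most $\sum_j2^{1-j}\min(1,C2^j\delta)\le C\delta\ell(\delta)$.

\section{Main results}

Our plans are built from coarse scales to fine ones, as in the approximation schemes of \cite{Ar} and~\cite{Ta}.
If the decision at each scale were a Lipschitz function of the previous decisions, the Lipschitz constants would multiply.
Instead, we make the decisions at random, with distributions stable in variation, so that the constants add up.
The next proposition is a scale invariant form of the exponential mechanism of~\cite{MT}. That mechanism was used to stabilize dynamic
programming in~\cite{KY}.

\begin{proposition}\label{p-min}
Let $k\ge1$, $L\ge1$, $\gamma\in(0,1]$, and $p=6(k+1)\gamma^{-1}\ln(8L/\gamma)$.
To every function $W$ on $\mathbb{R}_+^k$ that is $L$-Lipschitz for the norm $\|\cdot\|_1$ and satisfies $W(z)\ge\|z\|_1$
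one can assign a probability measure $\rho_W$ on $\mathbb{R}^k_+$ such that, with an absolute constant~$C$,
$$
\int W\,d\rho_W\le(1+\gamma)\min W,\qquad
\int W\,d|\rho_W-\rho_{W'}|\le Cp\,\sup|W-W'| .
$$
\end{proposition}
\begin{proof}
Let $w=\min W$. If $w=0$, let $\rho_W$ be the Dirac measure at~$0$. Otherwise let $\rho_W$ have density proportional to~$W^{-p}$.
Denote by $v(s)=s^k/k!$ the volume of $\{z\in\mathbb{R}^k_+\colon\|z\|_1\le s\}$. Shifting such a simplex to a point of minimum, we get
$$
\int W^{-p}\,dz\ge v\bigl(\gamma w/(4L)\bigr)\bigl((1+\gamma/4)w\bigr)^{-p}.
$$
For $s=(1+\gamma/2)w$ we have
$$
\int_{\{W>s\}}W^{1-p}\,dz\le\int\max(s,\|z\|_1)^{1-p}\,dz\le2v(s)s^{1-p}.
$$
Since $(1+\gamma/4)/(1+\gamma/2)\le e^{-\gamma/6}$, it follows that
$$
\int_{\{W>s\}}W\,d\rho_W\le4w(8L/\gamma)^ke^{-p\gamma/6}\le\gamma w/2 .
$$
This proves the first estimate.

Let $\Delta=\sup|W-W'|$. If $w\le p\Delta$, then by the first estimate
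$$
\int W\,d(\rho_W+\rho_{W'})\le2w+2(w+\Delta)+\Delta\le7p\Delta .
$$
If $w>p\Delta$, then $|\ln(W'/W)|\le2\Delta/w$, so the logarithm of the ratio of the two densities is bounded in absolute value by
$4p\Delta/w<4$. Hence $|\rho_W-\rho_{W'}|\le Cp\Delta w^{-1}\rho_W$, and the first estimate applies again.
\end{proof}

We now treat finitely many scales. A Borel function $\psi$ on $X\times X$ will be called a test function if
$\psi(x,x)=0$ and $\psi$ is $1$-Lipschitz in the second variable. In particular, $|\psi|\le d$.

\begin{proposition}\label{p-depth}
Let $X$ be a compact doubling space of diameter at most~$1$, $n\ge1$, and $\varepsilon\in(0,1]$.
There are plans $\Sigma_n(\mu,\nu)\in\Pi(\mu,\nu)$, $\mu,\nu\in\mathcal{P}(X)$, such that
\begin{equation}\label{depth1}
I(\Sigma_n(\mu,\nu))\le(1+\varepsilon)\bigl(d_K(\mu,\nu)+6^{-n}\bigr)
\end{equation}
and, with $\delta$ given by {\rm(\ref{delta})},
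\begin{equation}\label{depth2}
\biggl|\int\psi\,d\bigl(\Sigma_n(\mu,\nu)-\Sigma_n(\mu',\nu')\bigr)\biggr|\le C(n/\varepsilon)^q\delta
\end{equation}
for every test function $\psi$, provided that $\psi$ is $1$-Lipschitz in the first variable or $\mu=\mu'$.
\end{proposition}
\begin{proof}
Set
$$
r_j=6^{-j},\quad \gamma=\frac{\varepsilon}{4n},\quad \eta=\frac{\gamma}{36A},\quad D(\mu,\nu)=d_K(\mu,\nu)+r_n\|\mu\| .
$$
Note that $(1+\gamma)^{2n}\le1+\varepsilon\le2$. A cell of level $j$ is a nonempty intersection of cells of realizations of
$\mathcal{Q}_{r_1},\ldots,\mathcal{Q}_{r_j}$. The only cell of level $0$ is~$X$.
By downward induction on $j$ we define a plan $\Sigma_Q(\mu,\nu)$ for every cell $Q$ of level $j$ and every pair concentrated on~$Q$, so that
\begin{equation}\label{ind1}
I(\Sigma_Q(\mu,\nu))\le(1+\gamma)^{2(n-j)}D(\mu,\nu).
\end{equation}
Then $\Sigma_n=\Sigma_X$ satisfies (\ref{depth1}). Cells are labelled by their centers. All objects below are Borel functions of the
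measures and of the random radii (the radii for which an intersection with given labels is nonempty form a $\sigma$-compact set).

{\it Construction.}
For $j=n$ we take the product plan $\mu\otimes\nu/\|\mu\|$, which satisfies~(\ref{ind1}).
Let $j<n$ and $r=r_j$. Let $\mathcal{R}$ be the partition of $Q$ induced by $\mathcal{Q}_{r/6}$, and let $\mathcal{F}$ be its refinement by an
independent partition~$\mathcal{Q}_{\eta r}$. The number of cells of $\mathcal{F}$ is at most $M=C\eta^{-\log_2N}$.
For $P\in\mathcal{F}$ let $x_P$ be the center of the cell of $\mathcal{Q}_{\eta r}$ containing~$P$, and let
$\bar\mu_P$, $\bar\nu_P$ be the normalized restrictions of $\mu$, $\nu$ to~$P$.

A vector $z=(u_P,v_P)_{P\in\mathcal{F}}$ with nonnegative coordinates proposes the masses to be transported at the present scale.
The proposed remainders are
$$
\tilde a_P=(\mu(P)-u_P)^+,\qquad \tilde b_P=(\nu(P)-v_P)^+ .
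$$
For each $R\in\mathcal{R}$ we compare the vectors $(\tilde a_P)_{P\subset R}$ and $(\tilde b_P)_{P\subset R}$ and scale down
the one with the larger sum to make the sums equal. Denote the resulting numbers by $a_P$,~$b_P$. Then
$$
\mu_R^z=\sum_{P\subset R}a_P\bar\mu_P,\qquad \nu_R^z=\sum_{P\subset R}b_P\bar\nu_P
$$
form a pair on $R$. The vectors $(\mu(P)-a_P)$ and $(\nu(P)-b_P)$ are nonnegative and have equal sums.
Let $\Gamma$ be the matrix from (\ref{matr}) for these vectors and the costs $d(x_P,x_{P'})$. Set
$$
\pi^z=\sum_{P,P'}\Gamma_{PP'}\,\bar\mu_P\otimes\bar\nu_{P'},\qquad
\sigma^z=\pi^z+\sum_R\Sigma_R(\mu^z_R,\nu^z_R)\in\Pi(\mu,\nu),
$$
$$
W(z)=\eta r\|z\|_1+I(\pi^z)+\sum_RD(\mu_R^z,\nu_R^z).
$$
We verify in (\ref{score}) below that $W$ is $27Mr$-Lipschitz. So Proposition~\ref{p-min} applies to $W/(\eta r)$ with
$k\le2M$ and $L=27M/\eta$. Let $\rho$ be the corresponding measure, and let $p$ denote the value of the exponent for $k=2M$. We define
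$$
\Sigma_Q(\mu,\nu)=\E\int\sigma^z\,\rho(dz),
$$
where the expectation is over the two partitions.

{\it The cost.}
By the induction hypothesis
\begin{equation}\label{cz}
I(\sigma^z)\le(1+\gamma)^{2(n-j-1)}W(z)\le2W(z).
\end{equation}
Hence (\ref{ind1}) will follow from the estimate $\E\min W\le(1+\gamma)D(\mu,\nu)$.
Let $\sigma$ be an optimal plan for $(\mu,\nu)$. Let $\sigma^0$ be its restriction to the set of points $(x,y)$ separated by~$\mathcal{R}$,
and let $\mu^0,\nu^0$ be the projections of~$\sigma^0$. Take $u_P=\mu^0(P)$, $v_P=\nu^0(P)$.
Both proposed remainders in $R$ have mass $\sigma(R\times R)$, so no scaling takes place.
The measure $\mu^z_R$ is obtained from $(\mu-\mu^0)|_R$ by moving mass at most $\mu^0(R)$ inside cells of~$\mathcal{F}$, and similarly for~$\nu_R^z$.
Therefore,
$$
\sum_Rd_K(\mu_R^z,\nu_R^z)\le I(\sigma-\sigma^0)+2\eta r\|\sigma^0\| .
$$
On $P\times P'$ we have $|d(x,y)-d(x_P,x_{P'})|\le\eta r$. Comparing $\Gamma$ with the matrix $\sigma^0(P\times P')$, we get
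$I(\pi^z)\le I(\sigma^0)+2\eta r\|\sigma^0\|$. Thus, $W(z)\le D(\mu,\nu)+6\eta r\|\sigma^0\|$.
It remains to note that $\E\|\sigma^0\|\le6A\,d_K(\mu,\nu)/r$ by~(\ref{sep}).

{\it Comparison of two pairs.}
We say that a measure $\alpha\ge0$ on $X\times X$ links $\mu$ with $\mu'$ if its projections are majorized by $\mu$ and~$\mu'$.
Its defect is $\|\mu\|+\|\mu'\|-2\|\alpha\|$. The pairs $(\mu,\nu)$ and $(\mu',\nu')$ are called $(\tau,\kappa)$-close if there are links
$\alpha$ of $\mu$ with $\mu'$ and $\beta$ of $\nu$ with $\nu'$ such that $I(\alpha)+I(\beta)\le\tau$ and the sum of the defects is at most~$\kappa$.
Fix a test function~$\psi$. If it is not $1$-Lipschitz in the first variable, we also require $\alpha$ to be concentrated on the diagonal.
This property is preserved in all operations below.

For $(\tau,\kappa)$-close pairs on a set of diameter at most $r_j$, $j\le n$, we have
\begin{equation}\label{close1}
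|D(\mu,\nu)-D(\mu',\nu')|\le\tau+2r_j\kappa,
\end{equation}
\begin{equation}\label{close2}
\biggl|\int\psi\,d\Bigl(\frac{\mu\otimes\nu}{\|\mu\|}-\frac{\mu'\otimes\nu'}{\|\mu'\|}\Bigr)\biggr|\le\tau+2r_j\kappa .
\end{equation}
The first inequality follows from duality, in which we can take $0\le f\le r_j$ on the given set.
For the second one let $s=\max(\|\mu\|,\|\mu'\|)$. The measure $\alpha\otimes\beta/s$ couples parts of the two product plans,
and these parts contribute at most~$\tau$. Their mass is at least $\|\alpha\|+\|\beta\|-s\ge s-\kappa$.
On the remaining parts we use the bound $|\psi|\le r_j$.

Now consider $(\tau,\kappa)$-close pairs on a cell $Q$ of level $j<n$, and use the same partitions for both.
The restriction $\alpha_P$ of $\alpha$ to $P\times P$ links $\mu|_P$ with $\mu'|_P$. Let $\kappa_P$ be its defect.
Let $\kappa^*$ be the sum of these defects and of the analogous defects for~$\beta$. Then
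$$
\sum_P\bigl(|\mu(P)-\mu'(P)|+|\nu(P)-\nu'(P)|\bigr)\le\kappa^*,
$$
and by (\ref{sep})
\begin{equation}\label{kappa}
\E\,r\kappa^*\le r\kappa+4A\tau/\eta .
\end{equation}
Perform the construction with $z$ for the first pair and $z'$ for the second one, and set $e=\kappa^*+\|z-z'\|_1$.
By (\ref{norm}) and (\ref{matr}),
$$
\|a-a'\|_1+\|b-b'\|_1\le4e,\qquad \|\Gamma-\Gamma'\|_1\le5Me .
$$
If $0\le c\le\mu(P)$, $0\le c'\le\mu'(P)$, and $t=\min(c/\mu(P),c'/\mu'(P))$, then $t\alpha_P$ links
$c\bar\mu_P$ with $c'\bar\mu'_P$ and has defect
$$
c+c'-2t\|\alpha_P\|\le|c-c'|+2t\kappa_P .
$$
We apply this to $c=a_P$ and to all $c=\Gamma_{PP'}$. These numbers add up to $\mu(P)$, so the corresponding factors $t$ add up to at most~$1$.
We do the same with~$\beta$. This gives links for all pairs $(\mu_R^z,\nu_R^z)$ and all pairs
$(\Gamma_{PP'}\bar\mu_P,\Gamma_{PP'}\bar\nu_{P'})$ with their primed counterparts.
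The total cost of all these links is at most~$\tau$. The total defect is at most $6e$ for the first group of pairs and at most $12Me$ for the second.
Applying (\ref{close1}) to the first group and (\ref{close2}) with $\psi=d$ to the second, we obtain
\begin{equation}\label{score}
|W(z)-W'(z')|\le\tau+27Mre .
\end{equation}
For equal pairs this is the Lipschitz property used above.

{\it Stability.}
We show by downward induction that for $(\tau,\kappa)$-close pairs on a cell $Q$ of level $j$
\begin{equation}\label{ind2}
\biggl|\int\psi\,d\bigl(\Sigma_Q(\mu,\nu)-\Sigma_Q(\mu',\nu')\bigr)\biggr|\le F_j\tau+G_jr_j\kappa
\end{equation}
with some $F_j,G_j\ge1$. By (\ref{close2}) we can take $F_n=1$, $G_n=2$. Let $j<n$ and $\Psi(z)=\int\psi\,d\sigma^z$.
Then $|\Psi|\le2W$ by~(\ref{cz}). Since $6r_{j+1}=r$, the links just constructed give
$$
|\Psi(z)-\Psi'(z)|\le F_{j+1}\tau+(G_{j+1}+24M)r\kappa^* .
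$$
Hence Proposition~\ref{p-min} and (\ref{score}) yield
\begin{align*}
\biggl|\int\Psi\,d\rho-\int\Psi'\,d\rho'\biggr|
&\le2\int W\,d|\rho-\rho'|+\sup|\Psi-\Psi'|\\
&\le(F_{j+1}+Cp)\tau+(G_{j+1}+CpM)r\kappa^* .
\end{align*}
By (\ref{kappa}) we obtain (\ref{ind2}) with
$$
G_j=G_{j+1}+CpM,\qquad F_j=F_{j+1}+Cp+4AG_j/\eta .
$$
Thus, $F_0\le Cn^2pM/\eta\le C(n/\varepsilon)^q$. Two pairs of probability measures are $(\delta,0)$-close,
with $\alpha$ concentrated on the diagonal if $\mu=\mu'$. This proves~(\ref{depth2}).
\end{proof}

\begin{theorem}\label{t-main}
Let $X$ be a compact doubling space of diameter at most~$1$. There are $C$ and $q$, depending only on the doubling constant, such that the
following holds for every $\varepsilon\in(0,1]$ with
$$
\omega_\varepsilon(\delta)=C\delta\,\bigl(\ell(\delta)/\varepsilon\bigr)^q .
$$

{\rm(i)} There are plans $S(\mu,\nu)\in\Pi(\mu,\nu)$, $\mu,\nu\in\mathcal{P}(X)$, such that
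$$
I(S(\mu,\nu))\le(1+\varepsilon)d_K(\mu,\nu),
$$
$$
d_K(S(\mu,\nu),S(\mu',\nu'))\le\omega_\varepsilon\big(d_K(\mu,\mu')+d_K(\nu,\nu')\big).
$$

{\rm(ii)} If $\mu\in\mathcal{P}(X)$ has no atoms, then there are Borel mappings $T_\nu$ taking $\mu$ to $\nu$, $\nu\in\mathcal{P}(X)$, such that
$$
\int d(x,T_\nu(x))\,\mu(dx)\le(1+\varepsilon)d_K(\mu,\nu),\qquad
\int d(T_\nu,T_{\nu'})\,d\mu\le\omega_\varepsilon(d_K(\nu,\nu')).
$$
\end{theorem}
\begin{proof}
It suffices to obtain the factor $1+9\varepsilon$. Write $\Delta=d_K(\mu,\nu)$ and $s=\log_2(1/\Delta)$, and let $\delta$ be given
by~(\ref{delta}), so that $|\Delta-\Delta'|\le\delta$. For integers $k\ge0$ let
$$
n_k=k+\lceil\log_2(2/\varepsilon)\rceil,\qquad S_k=\Sigma_{n_k}(\mu,\nu).
$$
Then $I(S_k)\le(1+\varepsilon)(\Delta+\varepsilon2^{-k})$.

(i) If $\Delta=0$, we take the identity plan. Otherwise set
$$
S(\mu,\nu)=\sum_k(1-|s-k|)^+S_k .
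$$
In the nonzero terms $2^{-k}\le2\Delta$, so $I(S)\le(1+5\varepsilon)\Delta$.

Let $f$ be $1$-Lipschitz on $X\times X$. Then $f(x,y)=f(x,x)+3\psi(x,y)$, where $\psi$ is a test function $1$-Lipschitz in both variables.
The first term contributes at most $2\delta$ to $\int f\,d(S-S')$.
If $\Delta\le2\delta$, the second one contributes at most $3I(S)+3I(S')\le C\delta$.
If $\Delta>2\delta$, then $|s-s'|\le\min(1,C\delta/\Delta)$. All indices $k$ occurring in $S$ or $S'$ satisfy
$n_k\le C\ell(\delta)/\varepsilon$ and $I(S_k)\le C\Delta$.
Hence the change of the weights contributes at most $C\Delta|s-s'|\le C\delta$, and the change of the plans $S_k$ is estimated by~(\ref{depth2}).
This gives (i) with a larger~$q$.

(ii) Take finite Borel partitions $\mathcal{A}_k$ of $X$ into sets $B$ of diameter at most $\varepsilon2^{-k}$, and points $x_B\in B$.
We construct random vectors $(U_k,V_k)$ on $(X,\mu)$, uniform in $[0,1]^2$ and independent of the $\sigma$-algebra
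$\mathcal{G}_k$ generated by $\mathcal{A}_0,\ldots,\mathcal{A}_{k+1}$ and $U_i,V_i$ with $i<k$.
Suppose that the conditional measures with respect to $\mathcal{G}_k$ have no atoms, which is true for $k=0$.
Identify $X$ with a Borel subset of the line. The conditional distribution function evaluated at $x$ is uniform and independent
of~$\mathcal{G}_k$. Splitting its binary digits, we obtain three independent uniform variables $U_k,V_k,Z_k$.
Since $Z_k$ is independent of $(\mathcal{G}_k,U_k,V_k)$, the conditional measures given $(\mathcal{G}_k,U_k,V_k)$ have no atoms.
This persists after adding a finite partition, so the construction continues.
Observe that $V_k$ is independent of $(\mathcal{A}_k,U_k)$ and is also independent of $(\mathcal{A}_{k+1},U_{k+1})$.

For $B\in\mathcal{A}_k$ with $\mu(B)>0$ let $\nu_B=S_k(B\times\,\cdot\,)/\mu(B)$, and set
$$
T^k_\nu(x)=\xi_{\nu_B}(U_k(x)),\qquad x\in B .
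$$
This mapping takes $\mu$ to $\nu$. Moreover, $d(x,T_\nu^k(x))$ is majorized by the function
$H_k(x)=d(x_B,T^k_\nu(x))+\varepsilon2^{-k}$, which depends only on $(\mathcal{A}_k,U_k)$ and satisfies
$$
\int H_k\,d\mu\le I(S_k)+2\varepsilon2^{-k}.
$$
Choose $1$-Lipschitz functions $f_B$ realizing $d_K(\nu_B,\nu_B')$, and apply (\ref{depth2}) to the test function
$\psi(x,y)=f_B(y)-f_B(x)$, $x\in B$. We get $\sum_B\mu(B)d_K(\nu_B,\nu'_B)\le C(n_k/\varepsilon)^q\delta$.
By (\ref{repr}) and concavity,
\begin{equation}\label{Tk}
\int d(T_\nu^k,T^k_{\nu'})\,d\mu\le C(n_k/\varepsilon)^q\delta\ell(\delta).
\end{equation}

For $t\in[k,k+1]$ let $T_{\nu,t}$ equal $T_\nu^{k+1}$ on the set $\{V_k<t-k\}$ and $T^k_\nu$ outside of it.
By independence $T_{\nu,t}$ takes $\mu$ to~$\nu$, and for $t,t'\in[k,k+1]$
\begin{equation}\label{Tt}
\int d(T_{\nu,t},T_{\nu,t'})\,d\mu\le|t-t'|\int(H_k+H_{k+1})\,d\mu .
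\end{equation}
Let $T_\mu$ be the identity and $T_\nu=T_{\nu,s}$ for $\nu\ne\mu$. Again by independence, the cost of $T_\nu$ is at most
$(1+9\varepsilon)\Delta$. If $\Delta\le2\delta$, both $T_\nu$ and $T_{\nu'}$ are within $C\delta$ of the identity.
Otherwise we pass from $T_{\nu,s}$ to $T_{\nu,s'}$, which by (\ref{Tt}) costs at most $C\Delta|s-s'|\le C\delta$.
Then we pass to $T_{\nu',s'}$ using (\ref{Tk}) for two indices.
\end{proof}

Since these selections are functions of the marginals, they apply to families $\mu_t,\nu_t$ with a parameter in an arbitrary metric space.
In particular, Lipschitz families have selections that are H\"older of every order less than~$1$.
The next corollary is a single-valued version of the Hausdorff estimate from~\cite{BP}.

\begin{corollary}\label{c-haus}
Let $X$ and $Y$ be compact doubling spaces of diameter at most~$1$, and let $\sigma_0\in\mathcal{P}(X\times Y)$ have marginals $\mu_0,\nu_0$.
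There is a selection $\sigma(\mu,\nu)\in\Pi(\mu,\nu)$ with $\sigma(\mu_0,\nu_0)=\sigma_0$ and modulus of continuity at most $C\delta\ell(\delta)$.
If $\mu_0$ and $\nu_0$ have no atoms, then for every $\varepsilon\in(0,1]$ there is a selection with modulus at most $C\omega_\varepsilon$ such that
$$
d_K(\sigma(\mu,\nu),\sigma_0)\le(1+\varepsilon)\bigl(d_K(\mu,\mu_0)+d_K(\nu,\nu_0)\bigr).
$$
\end{corollary}
\begin{proof}
By the gluing lemma (see \cite{V}) there are uniform random variables $U,V$, not necessarily independent, such that
$(\xi_{\mu_0}(U),\xi_{\nu_0}(V))$ has distribution~$\sigma_0$. For the first assertion take the distribution of $(\xi_\mu(U),\xi_\nu(V))$.
For the second one take the image of $\sigma_0$ under $(x,y)\mapsto(T_\mu(x),T_\nu(y))$, where the mappings are given by
Theorem~\ref{t-main} for the initial measures $\mu_0$ and~$\nu_0$.
\end{proof}

We now show that the logarithms cannot be removed. The obstruction is related to the absence of $L^1$ and $L^\infty$ estimates for
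right inverses of the divergence, see \cite{Or}, \cite{McM}, and~\cite{BB}.
Those results do not suffice by themselves, because the product plan is a Lipschitz selection of $\Pi(\mu,\nu)$.
We have to use that a cheap plan moves little mass far. This is done on empirical measures, by means of the theorem of
Ajtai, Koml\'os, and Tusn\'ady \cite{AKT} (see also~\cite{BL}): if $\lambda$ is Lebesgue measure on $[0,1]^2$ and $\nu$ is the empirical measure
of $n\ge2$ independent points with distribution~$\lambda$, then
\begin{equation}\label{akt}
\E\,d_K(\lambda,\nu)\le C\sqrt{\ln n/n}.
\end{equation}

\begin{theorem}\label{t-low}
Let $\lambda$ be Lebesgue measure on the Euclidean cube $[0,1]^m$, $m\ge2$. Let $S(\nu)\in\Pi(\lambda,\nu)$ be given for all
$\nu\in\mathcal{P}([0,1]^m)$, and let $\omega$ be the modulus of continuity of $S$ in the metrics~$d_K$.
There is an absolute constant $c>0$ such that the following holds for all sufficiently small $\delta>0$.

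{\rm(i)} If $I(S(\nu))\le\Lambda d_K(\lambda,\nu)$ for all $\nu$, where $\Lambda\ge1$, then
$$
\omega(\delta)\ge c\,\delta\,\frac{\ln(1/\delta)}{\ln(2\Lambda)} .
$$

{\rm(ii)} If $S(\lambda)$ is the identity plan, then
$$
\omega(\delta)\ge c\,\delta\,\frac{\ln(1/\delta)}{\ln\ln(1/\delta)} .
$$
\end{theorem}
\begin{proof}
We can assume that $m=2$. Indeed, multiplication by Lebesgue measure on $[0,1]^{m-2}$ preserves~$d_K$, and projecting the plans back
increases neither costs nor distances. We can also assume that $S$ is continuous, since otherwise $\omega(\delta)$ does not tend to zero.
By monotonicity it suffices to consider $\delta=n^{-3}$ with a large integer~$n$. All constants below are absolute.
Let $L=\omega(\delta)/\delta$. Subdividing the segment joining $\nu$ and~$\nu'$, we get
\begin{equation}\label{chain}
d_K(S(\nu),S(\nu'))\le L\,(d_K(\nu,\nu')+\delta).
\end{equation}
Let $\nu$ be the empirical measure of independent uniform points $t_1,\ldots,t_n$, and let $\sigma=S(\nu)$. Then
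\begin{equation}\label{mean}
\E\,I(\sigma)\le C\Lambda\sqrt{\ln n/n}.
\end{equation}
In case (i) this follows from (\ref{akt}). In case (ii) it holds with $\Lambda=L+1$ by (\ref{akt}) and (\ref{chain}),
because $I(\sigma)\le d_K(\sigma,S(\lambda))$.

{\it A vector field.}
Fix a smooth function $\chi\colon\mathbb{R}^2\to[0,1]$ equal to $1$ for $|z|\le1$ and to $0$ for $|z|\ge2$. Set
$$
b(z)=\chi(z)z/2,\qquad g={\rm div}\,b .
$$
Then $g(0)=1$ and $\int g\,dz=0$. Define a matrix function $w$ by
$$
w(z)v=\tfrac12\,(\partial_2,-\partial_1)\bigl[\chi(z)(z_2v_1-z_1v_2)\bigr],\qquad v\in\mathbb{R}^2 .
$$
The field $z\mapsto w(z)v$ has zero divergence, equals $v/2$ for $|z|\le1$, and vanishes for $|z|\ge2$.

Let $\theta\in(0,1/8]$ and $r_j=\theta^{j+1}$, and let $J$ be the largest integer with $r_J\ge n^{-1/4}$. We shall prove that
\begin{equation}\label{key}
J\le C(L+1+\theta\Lambda\ln n).
\end{equation}
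We can assume that $J\ge1$. In the definitions of $B_j$ and $f_j$ below, differences of points are reduced modulo $\mathbb{Z}^2$ to
$[-1/2,1/2)^2$. Due to the cut-offs, the resulting functions are smooth and periodic. For $1\le j\le J$ set
\begin{align*}
B_j(t,x,y)={}&\chi\Bigl(\frac{y-x}{r_{j-1}}\Bigr)\,r_j\Bigl[b\Bigl(\frac{x-t}{r_j}\Bigr)-b\Bigl(\frac{y-t}{r_j}\Bigr)\Bigr]\\
&+\chi\Bigl(\frac{y-x}{r_j}\Bigr)\,w\Bigl(\frac{x-t}{r_j}\Bigr)(y-x),
\end{align*}
and let $B=B_1+\cdots+B_J$. We have
\begin{equation}\label{divB}
{\rm div}_tB_j=\chi\Bigl(\frac{y-x}{r_{j-1}}\Bigr)\Bigl[g\Bigl(\frac{y-t}{r_j}\Bigr)-g\Bigl(\frac{x-t}{r_j}\Bigr)\Bigr].
\end{equation}
The first derivatives of $B_j$ are bounded by $C$ and the second ones by $C/r_j$.

Let $\varrho$ be the larger of the distances from $x$ and $y$ to $t$ on the torus. If $\varrho\le r_j/2$, then
$$
2B_j=(x-t)-(y-t)+(y-x)=0.
$$
This cancellation is the purpose of the term with~$w$. If $B_j\ne0$, then one of the points $x,y$ is within $2r_j$ of~$t$, and these points are within
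$2r_{j-1}$ of each other. Thus, $B_j$ is supported in $\{r_j/2\le\varrho\le4r_{j-1}\}$, and every point belongs to at most three of these sets.
Consequently, the first derivatives of $B$ are bounded by $C$ independently of $J$ and~$\theta$. The second derivatives are bounded by~$Cn^{1/4}$.

We estimate in two ways the quantity
$$
Z=\E\sum_{i=1}^n\int{\rm div}_tB(t_i,x,y)\,\sigma(dx\,dy).
$$

{\it The upper estimate.}
For $t\in[0,1)^2$ let $\sigma_t$ be the expectation of $\sigma$ over $t_2,\ldots,t_n$ when $t_1=t$. By symmetry,
$$
Z=n\int_{[0,1)^2}\int{\rm div}_tB(t,x,y)\,\sigma_t(dx\,dy)\,dt .
$$
By (\ref{chain}) we have $d_K(\sigma_t,\sigma_s)\le L(|t-s|/n+\delta)$ for $t,s\in[0,1)^2$. Extend $\sigma_t$ periodically.
Let $h=n^{-2}$, so that $\delta=h/n$, and let $e$ be a coordinate vector. The point $t-he$ leaves the square only for $t$ in a set of measure~$h$. Hence
$$
\int_{[0,1)^2}d_K(\sigma_{t-he},\sigma_t)\,dt\le4Lh/n .
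$$
Replacing the derivatives in $Z$ by difference quotients with step $h$ changes $Z$ by at most $Cn^{5/4}h\le C$.
We then transfer the differences to $\sigma_t$ by periodicity and use that $B$ is $C$-Lipschitz in $(x,y)$. This gives
\begin{equation}\label{up}
Z\le C(L+1).
\end{equation}

{\it The lower estimate.}
Let $f_j(x)=\sum_{i=1}^ng((x-t_i)/r_j)$. Since $g$ has zero integral and $\sigma\in\Pi(\lambda,\nu)$,
$$
\E\int(f_j(y)-f_j(x))\,d\sigma=\frac1n\sum_{i,k}\E\,g\Bigl(\frac{t_k-t_i}{r_j}\Bigr)=g(0)=1 .
$$
The cut-off in (\ref{divB}) equals $1$ whenever the Euclidean distance $|x-y|$ is at most~$r_{j-1}$. Therefore,
$$
Z\ge J-2\,\E\sum_{j=1}^J\|f_j\|_\infty\,\sigma(|x-y|>r_{j-1}).
$$
For fixed $x$, the value $f_j(x)$ is a sum of $n$ independent centered variables bounded by~$C$, each of variance at most~$Cr_j^2$.
Since $nr_j^2\ge\ln n$, Bernstein's inequality gives
$$
\mathbb{P}\bigl(|f_j(x)|>Kr_j\sqrt{n\ln n}\bigr)\le2n^{-cK},\qquad K\ge1 .
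$$
The functions $f_j$ are $Cn^{5/4}$-Lipschitz and $J\le\ln n$. Taking a grid of mesh $n^{-2}$ and a large absolute~$K$, we see that outside of an event
of probability at most $n^{-2}$
$$
\|f_j\|_\infty\le Cr_j\sqrt{n\ln n},\qquad j=1,\ldots,J .
$$
The exceptional event contributes at most $CnJ\cdot n^{-2}\le C$.
The sum of the numbers $r_j$ over all $j$ with $r_{j-1}<|x-y|$ is at most $2\theta|x-y|$. Hence by (\ref{mean})
$$
Z\ge J-C-C\theta\sqrt{n\ln n}\;\E\,I(\sigma)\ge J-C-C\theta\Lambda\ln n .
$$
Together with (\ref{up}) this proves (\ref{key}).

Since $J\ge\ln n/(4\ln(1/\theta))-2$, for some $C_1\ge2$ we have
$$
\frac{\ln n}{\ln(1/\theta)}\le C_1(L+1+\theta\Lambda\ln n).
$$
Take $\theta=(2C_1\Lambda)^{-2}$. As $\theta\ln(1/\theta)\le\sqrt\theta$, the term containing $\theta\Lambda$ is at most half of the left-hand side.
Thus,
$$
(L+1)\ln(2\Lambda)\ge c\ln n .
$$
For a fixed $\Lambda$ this gives (i), and for $\Lambda=L+1$ it gives (ii).
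\end{proof}

Theorem~\ref{t-low} also applies to Monge mappings, because the Kantorovich distance between the plans generated by two mappings is at most the
$L^1$ distance between the mappings.

We turn to general costs and an additive error, which is the setting of \cite{BP} and~\cite{Po}.
For Monge mappings the order of the modulus can then be found exactly.
Let $K_h(\mu,\nu)$ be the minimum of $\int h\,d\sigma$ over $\Pi(\mu,\nu)$.

\begin{theorem}\label{t-add}
Let $\mu$ be a non-atomic probability measure on a compact metric space~$X$, let $Y$ be a compact doubling space of diameter at most~$1$,
let $\mathcal{H}\subset C(X\times Y)$ be compact, and let $\varepsilon>0$.
There are Borel mappings $T_{\nu,h}$ taking $\mu$ to~$\nu$, where $\nu\in\mathcal{P}(Y)$, $h\in\mathcal{H}$, such that
$$
\int h(x,T_{\nu,h}(x))\,\mu(dx)\le K_h(\mu,\nu)+\varepsilon,\qquad
\int d(T_{\nu,h},T_{\nu',h'})\,d\mu\le C'\delta\ell(\delta).
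$$
Here $\delta=d_K(\nu,\nu')+\min(1,\|h-h'\|_\infty)$, and $C'$ depends only on $X,Y,\mathcal{H},\varepsilon$.
\end{theorem}
\begin{proof}
Choose a finite Borel partition $\mathcal{A}$ of $X$ and finite Lipschitz partitions of unity $\{\varphi_i\}$ on $Y$ and $\{\chi_l\}$
on~$\mathcal{H}$. By compactness they can be taken so fine that, for some numbers $c^l_{Bi}$,
$$
|h(x,y)-c_{Bi}^l|\le\varepsilon/2\quad\hbox{if } x\in B\in\mathcal{A},\ \varphi_i(y)>0,\ \chi_l(h)>0 .
$$
Let $v_i=\int\varphi_i\,d\nu$. Let $\Gamma^l$ be the matrix from (\ref{matr}) for the costs $c^l$ and the vectors $(\mu(B))$,~$(v_i)$.
Define $\Gamma$ and, for $\mu(B)>0$, probability measures $\nu_B$ by
$$
\Gamma=\sum_l\chi_l(h)\Gamma^l,\qquad \mu(B)\nu_B=\sum_i\Gamma_{Bi}\,v_i^{-1}\varphi_i\cdot\nu .
$$
The matrix $\Gamma$ is Lipschitz in $(\nu,h)$, and the function $aw/v$ is Lipschitz on the cone $\{0\le a\le v,\ |w|\le v\}$.
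Applying this with $w=\int f\varphi_i\,d\nu$ for $1$-Lipschitz functions $f$ with $|f|\le1$, we get
$\sum_B\mu(B)d_K(\nu_B,\nu'_B)\le C'\delta$.

Let $U$ be a uniform random variable on $(X,\mu)$ independent of~$\mathcal{A}$, and set $T_{\nu,h}(x)=\xi_{\nu_B}(U(x))$ for $x\in B$.
This mapping takes $\mu$ to~$\nu$, and the second estimate follows from (\ref{repr}) and concavity.
The cost of the mapping is at most $\sum_l\chi_l(h)\sum_{B,i}c^l_{Bi}\Gamma^l_{Bi}+\varepsilon/2$.
If $\sigma$ is optimal for~$h$, then the matrix $\int_{B\times Y}\varphi_i\,d\sigma$ is admissible in each of the finite problems.
So the inner sum is at most $K_h(\mu,\nu)+\varepsilon/2$ whenever $\chi_l(h)>0$.
\end{proof}

A $1$-Lipschitz curve of measures $\nu_t$ can be represented by random points $\zeta_t$ with $\E\,d(\zeta_t,\zeta_s)\le|t-s|$, see~\cite{ALS}.
For two parameters this fails by a full logarithm. In particular, the modulus in Theorem~\ref{t-add} is sharp even for the zero cost function.

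\begin{example}\label{ex}
{\rm
There is a Lipschitz family $\nu_t\in\mathcal{P}([0,1]^2)$, $t\in[0,1]^2$, with densities between $1/2$ and $3/2$, such that
any random points $\zeta_t$ with distributions $\nu_t$ on a common probability space satisfy
\begin{equation}\label{exlow}
\sup_{|t-s|\le\delta}\E|\zeta_t-\zeta_s|\ge c\,\delta\ln(1/\delta)
\end{equation}
for all sufficiently small~$\delta$. Multiplying by Lebesgue measure, we get the same on every cube $[0,1]^m$, $m\ge2$.

The family consists of uniform densities with a moving hole. Fix a nonzero smooth function $\varphi$ with values in $[0,1/2]$ and support in the unit disc.
For $r=2^{-k}$, $k\ge3$, let $m_r=r^2\int\varphi\,dx$. For $a\in[1/5,4/5]^2$ let $\nu_a^r$ have density
$$
1+m_r-\varphi((x-a)/r).
$$
Then $d_K(\nu_a^r,\nu_b^r)\le m_r|a-b|$ and $d_K(\nu_a^r,\lambda)\le2m_r$.
Take a Lipschitz function $\chi$ with values in $[0,1]$, equal to $1$ on $E=[1/4,3/4]^2$ and to $0$ outside of $(1/5,4/5)^2$. Set
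$$
\nu_t=\lambda+\sum_r\chi(t/m_r)\bigl(\nu^r_{t/m_r}-\lambda\bigr).
$$
The terms are uniformly Lipschitz in~$t$, and at each point at most one of them is nonzero. So the family is Lipschitz.

Fix $r$, and let $\Omega$ be the left-hand side of (\ref{exlow}) for $\delta=rm_r$. Interpolate the points $\zeta_{m_ra}$, $a\in E$, affinely on a
triangulated square grid of mesh~$r/2$. We obtain a random Lipschitz mapping $Z\colon E\to[0,1]^2$ with
$$
\E|Z(a)-\zeta_{m_ra}|\le\Omega,\qquad \E\int_E|DZ|\,da\le C\Omega/r .
$$
Let $\bar Z$ be the average of $Z$ over~$E$. For every $x\in\mathbb{R}^2$ we have
\begin{equation}\label{hardy}
\int_E\frac{|Z(a)-\bar Z|}{|a-x|}\,da\le C\int_E|DZ|\,da .
\end{equation}
Indeed, by reflection and the Poincar\'e inequality $Z-\bar Z$ extends to a compactly supported mapping $F$ on the plane with
$\|DF\|_{L^1}\le C\|DZ\|_{L^1(E)}$. Integration by parts in polar coordinates gives Hardy's inequality
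$\int|F(a)|\,|a-x|^{-1}\,da\le\int|DF|\,da$.

Let $G(z)=\ln(r+|z|)$, and let $g(x)$ be the average of $G(x-a)$ over $a\in E$. On the unit square, $g$ is bounded and Lipschitz uniformly in~$r$. Since
$$
G(Z(a)-a)\le G(\bar Z-a)+\frac{|Z(a)-\bar Z|}{|a-\bar Z|},
$$
inequality (\ref{hardy}) with $x=\bar Z$ and the Poincar\'e inequality give
$$
\int_E\bigl[G(Z(a)-a)-g(Z(a))\bigr]\,da\le C\int_E|DZ|\,da .
$$
We take expectations and replace $Z(a)$ by $\zeta_{m_ra}$, using that $G$ is $r^{-1}$-Lipschitz. This yields
$$
\int_E\int\bigl[G(x-a)-g(x)\bigr]\,\nu_a^r(dx)\,da\le C\Omega/r .
$$
By the definition of~$g$, the constant part of the density contributes zero to the left-hand side.
The hole contributes at least $\lambda(E)m_r(\ln(1/(2r))-C)$. Hence $\Omega\ge c\,rm_r\ln(1/r)$ for small~$r$.
The numbers $rm_r$ form a geometric sequence, so (\ref{exlow}) follows by monotonicity.
}\end{example}

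\begin{remark}
\rm
On an interval there is no loss at all. The monotone plan is optimal for the distance cost and is $1$-Lipschitz in the marginals,
since $d_K$ equals the $L^1$ distance between the quantile functions.

On $[0,1]^m$ with $m\ge2$, Theorems \ref{t-main} and~\ref{t-low} place the best modulus for a fixed relative error between
$\delta\ln(1/\delta)$ and $\delta\ln^q(1/\delta)$, up to constants. We do not know whether one can take $q=1$.
We also do not know whether the factor $\ln\ln(1/\delta)$ can be removed from Theorem~\ref{t-low}(ii).
\end{remark}

\end{document}
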